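\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}

\title{On Short Regret Proofs for Batch Bayesian Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the frequentist regret bounds of Chowdhury and Gopalan for batch upper confidence bound and Thompson sampling algorithms. They rest on Bessel's inequality, a one-dimensional Gaussian integral, and an elementary inequality for the maximizer of finitely many Gaussian variables.
\end{abstract}

\section{Introduction}

Expensive simulations and experiments are often run in parallel, so new inputs must be selected while earlier results are still pending. Batch Bayesian optimization handles this with a Gaussian process (GP) model, commonly through a variant of the upper confidence bound (UCB) rule \cite{srinivas,desautels} or of Thompson sampling (TS) \cite{kandasamy}. For a fixed function in a reproducing kernel Hilbert space (RKHS), Chowdhury and Gopalan \cite{cg19} proved high-probability regret bounds for one algorithm of each kind, IGP-BUCB and GP-BTS. Their proofs import two substantial arguments. One is self-normalized concentration for kernel regression \cite{aps,ay,cg17,durand}. The other is a chain of four lemmas from \cite{cg17}, which follows the saturated-arm analysis of Agrawal and Goyal \cite{ag}.

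\medskip\noindent\textbf{Contributions.}
We prove both theorems of \cite{cg19}, for the same algorithms and under the same hypotheses, without importing either argument. Apart from elementary facts, we quote only the inequalities of Ville and Azuma--Hoeffding. Two observations do the work.
\begin{enumerate}
\item One application of Bessel's inequality bounds the prediction error at every point by a single scalar sum (Lemma~\ref{lem:bessel}). This sum can be controlled term by term, so we need no covariance operator, confidence ellipsoid or multivariate integral.
\item On average, TS satisfies the inequality that drives the UCB proof (Lemma~\ref{lem:max}). This needs no saturated arms and no high-probability event for the sampled functions.
\end{enumerate}
The rates are those of \cite{cg19}; our contribution is the proof. Section~\ref{sec:results} compares it with the simplest earlier arguments we know and credits the ideas taken from them.

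\section{Problem Statement}

In round $t$ the learner selects $x_t\in D\subset\Real^d$, which generates the reward $y_t=f(x_t)+\epsilon_t$. When selecting $x_t$ it knows all its earlier actions, but only the rewards $y_1,\dots,y_{\cS(t)}$. The feedback map $\cS$ is given and satisfies $\max\{t-M,0\}\le\cS(t)\le t-1$. Let $\cG_t$ be the $\sigma$-algebra generated by $x_1,\epsilon_1,\dots,x_t,\epsilon_t$, and let $\cF_t$ be generated by $\cG_t$ and $x_{t+1}$. The noise is conditionally $R$-sub-Gaussian:
\begin{equation}\label{eq:noise}
\E\big[e^{z\epsilon_t}\mid\cF_{t-1}\big]\le e^{z^2R^2/2}\qquad\text{for all }z\in\Real .
\end{equation}

\noindent\textbf{Regret.}
Performance is measured by $R_T=\sum_{t=1}^T\big(f(x^\star)-f(x_t)\big)$, where $x^\star$ maximizes $f$. Here and in the algorithms, maximizers are assumed to exist and ties are broken measurably.

\medskip\noindent\textbf{Regularity assumptions.}
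The kernel $k$ is positive semi-definite with $k(x,x)\le1$. The function $f$ lies in its RKHS $\cH_k$ and $\|f\|_k\le B$. In particular $|f|\le B$.

\section{Algorithms}

We recall the definitions of \cite{cg19}. Fix $\lambda>0$. With $K_t=[k(x_i,x_j)]_{i,j\le t}$, $k_t(x)=[k(x_i,x)]_{i\le t}$ and $Y_t=[y_i]_{i\le t}$, the posterior mean and covariance are
\[
\mu_t(x)=k_t(x)^\top(K_t+\lambda I)^{-1}Y_t,\qquad
k_t(x,x')=k(x,x')-k_t(x)^\top(K_t+\lambda I)^{-1}k_t(x').
\]
Put $\sigma_t^2(x)=k_t(x,x)$. The maximum information gain (repeated points are allowed) and the confidence radius are
\[
\gamma_t=\sup_{x_1,\dots,x_t\in D}\tfrac12\ln\det(I+\lambda^{-1}K_t),\qquad
b_t(\delta)=B+\frac{R}{\sqrt\lambda}\sqrt{2\big(\gamma_t+\ln(1/\delta)\big)} .
\]
At $t=0$ the mean is $0$, the covariance is $k$, and $\gamma_0=0$.

\medskip\noindent\textbf{Accounting for delayed feedback.}
Both algorithms use a number $\xi_M\ge1$ such that, for all $t$ and $x$,
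\begin{equation}\label{eq:xi}
I\big(F(x);\,Y_{\cS(t)+1:t-1}\mid Y_{1:\cS(t)}\big)\le\tfrac12\ln\xi_M .
\end{equation}
This mutual information is computed with the query points held fixed, in the model where $F\sim GP(0,k)$ is observed with independent $\cN(0,\lambda)$ noise.

\medskip\noindent\textbf{IGP-BUCB algorithm.}
Play a maximizer $x_t$ of $\mu_{\cS(t)}+\beta_t\sigma_{t-1}$ over $D$, where $\beta_t=\sqrt{\xi_M}\,b_{\cS(t)}(\delta)$.

\medskip\noindent\textbf{GP-BTS algorithm.}
Using fresh randomness, draw $f_t\sim GP(\mu_{\cS(t)},v_t^2k_{t-1})$ on a finite set $D_t\subset D$, where $v_t=\sqrt{\xi_M}\,b_{\cS(t)}(\delta/2)$. Play a maximizer $x_t$ of $f_t$. The sets $D_t$ are fixed in advance and satisfy
\begin{equation}\label{eq:grid}
\max_{x\in D_t}f(x)\ge f(x^\star)-t^{-2},\qquad |D_t|\le\lceil BLrdt^2\rceil^d .
\end{equation}
As in \cite[Appendix C]{cg19}, here $D\subset[0,r]^d$ and $L^2$ bounds the mixed second derivatives of $k$. Appendix~\ref{app:ts} constructs such sets.

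\section{Regret Bounds for IGP-BUCB and GP-BTS}\label{sec:results}

The following are Theorems 1 and 2 of \cite{cg19}, with explicit constants. Let $C_\lambda=2/\ln(1+1/\lambda)$. As in \cite{cg19}, the $O$-notation treats $R,\lambda,L,r$ as constants.

\begin{theorem}[Regret of IGP-BUCB]\label{thm:ucb}
Let $0<\delta\le1$. With probability at least $1-\delta$, IGP-BUCB satisfies, for all $T\ge1$,
\[
R_T\le2\sqrt{\xi_M}\,b_T(\delta)\sqrt{C_\lambda T\gamma_T}
=O\Big(B\sqrt{\xi_MT\gamma_T}+\sqrt{\xi_MT\gamma_T\big(\gamma_T+\ln(1/\delta)\big)}\Big).
\]
\end{theorem}

The difficulty lies in the confidence interval; the passage from there to regret is the standard one \cite{srinivas,desautels}. Earlier proofs of the interval mix supermartingales over a Gaussian process \cite{cg17,durand}, or pass to the limit from finite dimensions \cite{whitehouse}. Closest to ours is the proof of Flynn and Reeb \cite{flynn}. They evaluate a $t$-dimensional Gaussian mixture, rearrange the resulting constraint into an ellipsoid in $\cH_k$ using the covariance operator, and maximize over that ellipsoid. Our supermartingale is theirs, written one factor at a time as in the sequential likelihood mixing of Kirschner et al.\ \cite{kirschner}. The saving is that we never leave this product form: Bessel's inequality turns it directly into the pointwise bound. Adding an orthogonal coordinate for each observation is an old device (see, e.g., \cite{freund}), and Lemma~\ref{lem:bessel} is closely related to the loss identity for ridge regression of Zhdanov and Vovk \cite{zhdanov}.

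\begin{theorem}[Regret of GP-BTS]\label{thm:ts}
Let $D$ be compact and convex, $0<\delta\le1$ and $T\ge1$. Put $v=\sqrt{\xi_M}\,b_T(\delta/2)$ and $w=\sqrt{2\ln(T\max_{t\le T}|D_t|)}$. With probability at least $1-\delta$, GP-BTS satisfies
\begin{equation}\label{eq:ts}
R_T\le(8w+3)\,v\Big(\sqrt{C_\lambda T\gamma_T}+\sqrt{\tfrac12T\ln(2/\delta)}\Big)+4v+2 ,
\end{equation}
and consequently
\begin{equation}\label{eq:tsO}
R_T=O\Big(\sqrt{\xi_M\big(\gamma_T+\ln(2/\delta)\big)\,d\ln(BdT)}\,\Big(\sqrt{T\gamma_T}+B\sqrt{T\ln(2/\delta)}\Big)\Big).
\end{equation}
\end{theorem}

In \eqref{eq:tsO} it is understood that $BdT\ge2$ and, as in \cite{cg19}, that $1+B$ is written as $O(B)$. The bound \eqref{eq:ts} needs neither convention. Its leading constant $8$ replaces $44e\sqrt\pi\approx212$ in \cite{cg19}.

Like \cite{ag}, we use the fact that a sample is optimistic with constant probability. Abeille and Lazaric \cite{abeille} showed how to avoid saturated arms in linear bandits, and Janz et al.\ \cite{janz} give a general form of that argument. It confines the sampled parameter to an ellipsoid and bounds the probability that the sample is both optimistic and confined. Closest to ours is Russo's analysis of randomized value functions \cite{russo}, from which we take the idea of exploiting optimism through Markov's inequality. That analysis centers the sampled maximum at its expectation and introduces an independent copy of the sample. We center it at the largest posterior mean. No copy is then needed, and only the one-dimensional marginals of the sample matter. Our bound on the overshoot by a sum of Gaussian tails follows Russo and Van Roy \cite{rvr}.

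\medskip\noindent\textbf{\textit{Remark.}}
Takeno and Iwazaki \cite{takeno} recently obtained an additive dependence on the batch size. Their result concerns the expected regret of a variant of GP-BTS that samples from a different covariance. We do not reprove it.

\appendix
\begin{center}\Large Appendix\end{center}

\section{Relevant Definitions and Results}

We quote two classical inequalities. Each holds with probability at least $1-\delta$.
\begin{itemize}
\item \emph{Ville} \cite{ville}. If $(W_t)$ is a nonnegative supermartingale with $W_0=1$, then $W_t\le1/\delta$ for all $t$.
\item \emph{Azuma--Hoeffding} \cite{hoeffding}. If $\Delta_1,\dots,\Delta_T$ are adapted to $(\cG_t)$ and lie in a fixed interval of length $l$, then
$\sum_{t\le T}\Delta_t\le\sum_{t\le T}\E[\Delta_t\mid\cG_{t-1}]+l\sqrt{\tfrac12T\ln(1/\delta)}$.
\end{itemize}

Define
\[
h_i=\mu_{i-1}(x_i)-f(x_i),\qquad u_i=\frac{\sigma_{i-1}^2(x_i)}{\lambda},\qquad
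Q_t=\sum_{i=1}^t\Big(\epsilon_i^2-\frac{(\epsilon_i-h_i)^2}{1+u_i}\Big).
\]
Both $h_i$ and $u_i$ are $\cF_{i-1}$-measurable, whether or not the learner has seen the rewards involved. The first lemma is deterministic.

\begin{lemma}[Prediction error and predictive variances]\label{lem:bessel}
For all $t\ge0$ and $x\in D$,
\begin{gather}
\big(f(x)-\mu_t(x)\big)^2\le\big(B^2+Q_t/\lambda\big)\,\sigma_t^2(x),\label{eq:error}\\
\sum_{i=1}^t\ln(1+u_i)=\ln\det(I+\lambda^{-1}K_t)\le2\gamma_t,\label{eq:det}\\
\sum_{i=1}^t\sigma_{i-1}(x_i)\le\sqrt{C_\lambda t\gamma_t}.\label{eq:sum}
\end{gather}
\end{lemma}

\begin{proof}
Let $e_1,\dots,e_t$ be the standard basis of $\Real^t$. In the Hilbert space $\cH_k\oplus\Real^t$ consider
\[
\theta=\Big(f,\ \lambda^{-1/2}\sum_{i\le t}\epsilon_ie_i\Big),\qquad
\phi(x)=\big(k(x,\cdot),0\big),\qquad
a_i=\phi(x_i)+\big(0,\sqrt\lambda\,e_i\big).
\]
The Gram matrix of $a_1,\dots,a_i$ is $K_i+\lambda I$, and $\langle a_j,\phi(x)\rangle=k(x_j,x)$. So the projection of $\phi(x)$ on their span has coefficient vector $(K_i+\lambda I)^{-1}k_i(x)$. Let $\phi_i(x)$ be $\phi(x)$ minus this projection. Since $\langle\theta,\phi(x)\rangle=f(x)$ and $\langle\theta,a_j\rangle=y_j$,
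\[
\|\phi_i(x)\|^2=\sigma_i^2(x)\in[0,1],\qquad\langle\theta,\phi_i(x)\rangle=f(x)-\mu_i(x).
\]
The vector $(0,e_i)$ is orthogonal to $a_1,\dots,a_{i-1}$ and to $\phi(x_i)$. Hence Gram--Schmidt orthogonalization turns $a_i$ into $\tilde a_i=\phi_{i-1}(x_i)+(0,\sqrt\lambda\,e_i)$, with
\[
\|\tilde a_i\|^2=\lambda(1+u_i),\qquad\langle\theta,\tilde a_i\rangle=\epsilon_i-h_i .
\]
If $\phi_t(x)=0$, both sides of \eqref{eq:error} vanish. Otherwise, Bessel's inequality for the orthogonal vectors $\tilde a_1,\dots,\tilde a_t,\phi_t(x)$ reads
\[
\sum_{i=1}^t\frac{(\epsilon_i-h_i)^2}{\lambda(1+u_i)}+\frac{(f(x)-\mu_t(x))^2}{\sigma_t^2(x)}
\le\|\theta\|^2\le B^2+\sum_{i=1}^t\frac{\epsilon_i^2}{\lambda},
\]
which is \eqref{eq:error}.

Orthogonalization preserves the Gram determinant, so $\det(K_t+\lambda I)=\prod_{i\le t}\lambda(1+u_i)$. This gives \eqref{eq:det}. Concavity of the logarithm gives $\sigma_{i-1}^2(x_i)\ln(1+1/\lambda)\le\ln(1+u_i)$. Thus $\sum_{i\le t}\sigma_{i-1}^2(x_i)\le C_\lambda\gamma_t$, and \eqref{eq:sum} follows by Cauchy--Schwarz.
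\end{proof}

The bounds \eqref{eq:det} and \eqref{eq:sum} are due to \cite{srinivas}. The identity in \eqref{eq:det} also shows that $\gamma_t$, and hence $b_t(\delta)$, is nondecreasing in $t$.

\section{Regret Analysis for IGP-BUCB}

\begin{lemma}[Confidence intervals under delayed feedback]\label{lem:conf}
For any rule of selecting actions, with probability at least $1-\delta$,
\[
|f(x)-\mu_{\cS(t)}(x)|\le\sqrt{\xi_M}\;b_{\cS(t)}(\delta)\,\sigma_{t-1}(x)
\qquad\text{for all }t\ge1,\ x\in D .
\]
\end{lemma}

\begin{proof}
We first show that, with probability at least $1-\delta$,
\begin{equation}\label{eq:Q}
Q_t\le2R^2\big(\gamma_t+\ln(1/\delta)\big)\qquad\text{for all }t\ge0 .
\end{equation}
If $R=0$, the noise vanishes and $Q_t\le0$, so let $R>0$. For real $\epsilon,h$, for $u\ge0$ and for $Z\sim\cN(h,uR^2)$,
\[
\E_Z\exp\Big(\frac{Z\epsilon}{R^2}-\frac{Z^2}{2R^2}\Big)
=e^{\epsilon^2/(2R^2)}\,\E_Z\,e^{-(\epsilon-Z)^2/(2R^2)}
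=\frac1{\sqrt{1+u}}\exp\Big(\frac1{2R^2}\Big[\epsilon^2-\frac{(\epsilon-h)^2}{1+u}\Big]\Big),
\]
because the convolution of $\cN(h,uR^2)$ and $\cN(0,R^2)$ is $\cN(h,(1+u)R^2)$. Take $(\epsilon,h,u)=(\epsilon_t,h_t,u_t)$. By Tonelli's theorem and \eqref{eq:noise} with $z=Z/R^2$, the left side has conditional expectation at most $1$ given $\cF_{t-1}$. So the product of the right sides,
\[
W_t=e^{Q_t/(2R^2)}\prod_{i=1}^t(1+u_i)^{-1/2},
\]
is a nonnegative $(\cF_t)$-supermartingale with $W_0=1$. Ville's inequality and \eqref{eq:det} give \eqref{eq:Q}.

By \eqref{eq:error} and \eqref{eq:Q}, we have $|f-\mu_n|\le b_n(\delta)\sigma_n$ on $D$ for every $n\ge0$, in particular for $n=\cS(t)$. It remains to check that $\sigma_{\cS(t)}(x)\le\sqrt{\xi_M}\,\sigma_{t-1}(x)$, which we do as in \cite{desautels}. If $k(x,x)=0$, both sides vanish. Otherwise, the left side of \eqref{eq:xi} is the difference between the entropies of two Gaussians with variances $\sigma^2_{\cS(t)}(x)$ and $\sigma^2_{t-1}(x)$. It therefore equals $\ln\big(\sigma_{\cS(t)}(x)/\sigma_{t-1}(x)\big)$, and \eqref{eq:xi} is the required inequality.
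\end{proof}

\subsection{Proof of Theorem \ref{thm:ucb}}

On the event of Lemma~\ref{lem:conf}, for every $t$,
\[
f(x^\star)\le\max_{D}\big(\mu_{\cS(t)}+\beta_t\sigma_{t-1}\big)
=\mu_{\cS(t)}(x_t)+\beta_t\sigma_{t-1}(x_t)
\le f(x_t)+2\beta_t\sigma_{t-1}(x_t).
\]
Sum over $t\le T$, and use $\beta_t\le\sqrt{\xi_M}\,b_T(\delta)$ and \eqref{eq:sum}. \qed

\section{Regret Analysis for GP-BTS}\label{app:ts}

\subsection{Discretization and a Gaussian Lemma}

\textbf{Choice of discretization.}
We check that sets satisfying \eqref{eq:grid} exist in the setting of \cite[Appendix C]{cg19}. There $D\subset[0,r]^d$ is convex, and the derivatives $\partial_{p_i}\partial_{q_j}k(p,q)$ are continuous and at most $L^2$ in absolute value. (By Cauchy--Schwarz in $\cH_k$, it is enough to assume this bound for $p=q$ and $i=j$.) For $x,y\in D$,
\[
\|k(x,\cdot)-k(y,\cdot)\|_k^2
=\int_0^1\!\!\int_0^1\partial_a\partial_b\,k\big(y+a(x-y),\,y+b(x-y)\big)\,da\,db
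\le L^2\|x-y\|_1^2 ,
\]
so $|f(x)-f(y)|\le BL\|x-y\|_1$. Cut $[0,r]^d$ into $\lceil BLrdt^2\rceil^d$ equal cubes, and form $D_t$ by taking one point of $D$ from each cube that meets $D$. Within a cube $f$ varies by at most $t^{-2}$, which gives \eqref{eq:grid}.

\medskip
The next lemma replaces the middle equality in the proof of Theorem~\ref{thm:ucb}. We write $z_+=\max\{z,0\}$.

\begin{lemma}[The sampled maximizer obeys a UCB inequality on average]\label{lem:max}
Let $A$ be finite, and let $G(x)\sim\cN(m(x),s(x)^2)$, $x\in A$, be arbitrarily dependent, with $0\le s(x)\le v$. Let $X$ be a maximizer of $G$. Then for every $w\ge0$,
\[
\max_{x\in A}\big(m(x)+s(x)\big)\le\E\big[m(X)+8w\,s(X)\big]+4v|A|e^{-w^2/2}.
\]
\end{lemma}

\begin{proof}
Let $\bar m=\max_Am$ and $H=(G(X)-m(X))_+$. For every $x\in A$,
\[
G(x)\le m(X)+H\le\bar m+H .
\]
Taking expectations in the first inequality, at a point where $m(x)=\bar m$, gives
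\[
\bar m\le\E\,m(X)+\E H .
\]
For any $x$, the event $G(x)\ge m(x)+s(x)$ has probability at least $\mathbb P[\cN(0,1)\ge1]>1/7$. On this event $H\ge m(x)+s(x)-\bar m$. Since $H\ge0$ always,
\[
m(x)+s(x)-\bar m\le7\,\E H .
\]
Adding the last two displays gives $\max_A(m+s)\le\E\,m(X)+8\,\E H$. Finally,
\[
H\le w\,s(X)+\sum_{x\in A}\big(G(x)-m(x)-w\,s(x)\big)_+ .
\]
With $Z\sim\cN(0,1)$, each summand has expectation $s(x)\,\E(Z-w)_+\le v\,\E[Z\mathbf 1\{Z>w\}]=ve^{-w^2/2}/\sqrt{2\pi}$. The lemma follows because $8/\sqrt{2\pi}<4$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ts}}

Let $c=(8w+1)v$ and
\[
\Delta_t=f(x^\star)-f(x_t)-c\,\sigma_{t-1}(x_t)\in[-c,2B].
\]
Fix $t\le T$. Conditionally on $\cG_{t-1}$, Lemma~\ref{lem:max} applies with $A=D_t$, $G=f_t$, $m=\mu_{\cS(t)}$ and $s=v_t\sigma_{t-1}\le v$. Our choice of $w$ gives $|D_t|e^{-w^2/2}\le1/T$. Hence, on the $\cG_{t-1}$-measurable event that $|f-m|\le s$ throughout $D_t$,
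\begin{align*}
f(x^\star)-t^{-2}\le\max_{D_t}(m+s)
&\le\E\big[m(x_t)+8w\,s(x_t)\mid\cG_{t-1}\big]+4v/T\\
&\le\E\big[f(x_t)+c\,\sigma_{t-1}(x_t)\mid\cG_{t-1}\big]+4v/T .
\end{align*}
That is, $\E[\Delta_t\mid\cG_{t-1}]\le t^{-2}+4v/T$. By Lemma~\ref{lem:conf} with $\delta/2$ in place of $\delta$, these events hold for all $t$ with probability at least $1-\delta/2$, and then $\sum_{t\le T}\E[\Delta_t\mid\cG_{t-1}]\le4v+2$.

The variables $\Delta_t$ lie in $[-c,2B]$ whether or not these events hold. So the Azuma--Hoeffding inequality at level $\delta/2$ and a union bound give, with probability at least $1-\delta$,
\[
R_T-c\sum_{t=1}^T\sigma_{t-1}(x_t)=\sum_{t=1}^T\Delta_t\le4v+2+(c+2B)\sqrt{\tfrac12T\ln(2/\delta)} .
\]
Since $B\le v$, we have $c+2B\le(8w+3)v$. Now \eqref{eq:sum} yields \eqref{eq:ts}.

To read off \eqref{eq:tsO}, put $\ell=\ln(2/\delta)\ge\ln2$. The right side of \eqref{eq:ts} is $O\big((1+w)\,v\sqrt{T(\gamma_T+\ell)}\big)$, and $1+w=O\big(\sqrt{d\ln(BdT)}\big)$ by \eqref{eq:grid}. Since $v=O\big(\sqrt{\xi_M}\,(B+\sqrt{\gamma_T+\ell}\,)\big)$,
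\[
v\sqrt{T(\gamma_T+\ell)}=O\Big(\sqrt{\xi_M(\gamma_T+\ell)}\,\big(\sqrt{T\gamma_T}+(1+B)\sqrt{T\ell}\,\big)\Big).
\]
Multiplying the two estimates gives \eqref{eq:tsO}. \qed

\end{document}
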